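# Generic Uniqueness in Single-Distance Phase Contrast Tomography with Unknown Coherent Illumination

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-field phase contrast tomography recovers refraction and absorption in a specimen from holograms recorded while it rotates in a coherent X-ray beam. The existing uniqueness theorems assume that the illuminating wave is known. An experiment provides only its intensity, the flat field.

We show that the scan itself generically supplies the missing information. In the nonlinear Fresnel model with exact data, the flat field and the holograms from one distance and an arbitrarily small angular range determine both beam and specimen up to trivial symmetries, in two settings.

1. If the true beam is real-analytic and the detector is infinite, this holds for every bounded, compactly supported specimen that is visible in the first view, and for almost every rotation axis. The competing beams are unrestricted.
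2. For a fixed axis and a detector of any size, it holds for a residual set of specimens in $C^r$, $0\le r\le\infty$, if the beams are locally bounded and locally bounded away from zero. The beam is then determined on the field of view and on the detector.

In both cases the true beam has to satisfy a near-field condition. This holds for all nonzero band-limited beams and all divergent Gaussian beams. On an infinite detector it also holds for plane waves with an arbitrary square-integrable distortion. An example shows that exceptional axes and specimens exist.

## 1 Introduction

Thin samples of light elements hardly absorb hard X-rays, but they shift their phase. Propagation to a distant detector turns these shifts into an interference pattern, the hologram. Holograms taken under many incident angles encode the refractive index $n=1-\delta+i\beta$ in three dimensions.

Uniqueness of the reconstruction is well understood for ideal illumination. Jonas and Louis [3] proved it for two detector distances. Maretzke [1, 2] showed that one distance suffices for compactly supported specimens in a known plane wave or Gaussian beam. Stability of the linearized problem was established in [4]. Related theorems treat the Helmholtz equation with a known plane wave [5] and intensity correlations in a beam of known covariance [6].

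Real beams carry the aberrations of the focusing optics, and the phase of this *probe* is not measured. The customary remedy is to divide each hologram by the flat field, which causes systematic errors [7, 8]. The probe can be retrieved numerically from additional measurements, using lateral scans or several distances [7, 9, 10], or under strong constraints on the object [11]. The conclusion of [1] likewise suggests that a joint recovery might become possible with more data. Eberle et al. [12] recently estimated the probe from a plain single-distance scan. They found that its phase requires a good initialization, and concluded that rotation alone provides insufficient redundancy for their method. This raises the question whether the information is contained in the data at all.

Related uniqueness results for unknown references assume more structure. In vectorial phase retrieval and double-blind holography [13, 14], all interfering signals are compactly supported. The theory of blind ptychography in [15] concerns discrete objects scanned with a finite probe. Here the probe is extended and subject to no support constraint, so its phase at each detector point is a separate unknown.

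In this work, we prove that generically no additional data is needed. The true probe is assumed to be *holographic* (Definition 3.2), a condition that separates the near field from the far field. Theorem 4.1 treats real-analytic probes, an infinite detector, any specimen visible in the first view and almost every rotation axis. Theorem 4.2 treats finite detectors, generic specimens and probes that are locally bounded above and below. In that setting, phase retrieval alone cannot separate probe and specimen. They are separated by tomographic consistency, so the simultaneous approach advocated in [1] becomes a necessary part of the proof.

Section 2 introduces the model. Section 3 analyzes phase retrieval with an unknown probe, and Section 4 contains the two main theorems. Two auxiliary proofs are given in Appendix A.

## 2 Physical Model

We use the paraxial and projection approximations as in [1, Chapter 2]. The beam travels in $z$-direction, and $\mathbf x=(x,y)$ are the lateral coordinates. Lengths are measured in units of $(d/k)^{1/2}$, where $d$ is the detector distance and $k$ the wavenumber. With the unitary Fourier transform $\mathcal F$ and $w(\mathbf x):=e^{i|\mathbf x|^2/2}$, the Fresnel propagator is

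$$\mathcal D\psi:=\mathcal F^{-1}(\bar w\,\mathcal F\psi)=-i\,w\,\mathcal F(w\psi).$$

It is bijective on $\mathcal S'(\mathbb R^2)$, unitary on $L^2(\mathbb R^2)$ and preserves constants.

A *probe* is any $P\in\mathcal S'(\mathbb R^2)$ such that $P$ and $\mathcal DP$ are locally square-integrable. This only ensures that intensities are defined. A *specimen* is a bounded, compactly supported function $N\in L_c^\infty(\mathbb R^3)$. It represents $\delta-i\beta$ multiplied by the dimensionless wavenumber. For a rotation about the $y$-axis, the projections and object transmission functions are

$$\mathcal R_\theta N(x,y):=\int_{\mathbb R}N(x\cos\theta+z\sin\theta,\;y,\;z\cos\theta-x\sin\theta)\,dz,\qquad O_\theta:=e^{-i\mathcal R_\theta N}.$$

The holograms and the flat field are

$$I_\theta:=|\mathcal D(PO_\theta)|^2,\qquad I_{\rm flat}:=|\mathcal DP|^2 .$$

They are recorded on a detector $U\subset\mathbb R^2$ of positive measure, for angles in $V:=[0,\theta_{\max})$. The number $\theta_{\max}\in(0,\pi]$ may be arbitrarily small.

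**Problem 2.1 (Phase Contrast Tomography with Unknown Probe).** Reconstruct $P$ and $N$ from the data $(I_\theta-I_{\rm flat})|_U$, $\theta\in V$.

Since only differences are used, an unknown static additive background is allowed. The flat field cannot be omitted: if $N_0$ is rotationally symmetric about the axis, then $(Pe^{i\mathcal R_0N_0},N+N_0)$ produces the same holograms as $(P,N)$.

## 3 Analysis of the Problem

### 3.1 Abstract Formulation

We set

$$u:=wP,\qquad p:=\mathcal Fu=i\bar w\,\mathcal DP,\qquad h_\theta:=O_\theta-1,\qquad g_\theta:=\mathcal F(uh_\theta).$$

The *contact image* $h_\theta$ is bounded and compactly supported. We call $g_\theta$ the *scattered wave*. Then $I_{\rm flat}=|p|^2$ and

$$I_\theta-I_{\rm flat}=\bar p\,g_\theta+p\,\bar g_\theta+|g_\theta|^2. \tag{3.1}$$

Quantities belonging to a competing solution are marked by a tilde.

Moving the lateral origin translates $p$ and $g_\theta$ and multiplies them by a common linear phase factor. None of the conditions introduced below is affected by this, or by a lateral rotation.

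### 3.2 Preliminaries: Entire Functions of Two Variables

Let $\mathcal E$ be the ring of Fourier transforms of compactly supported distributions on $\mathbb R^2$. By the Paley–Wiener–Schwartz theorem, its elements are entire functions of exponential type on $\mathbb C^2$. In particular, $g_\theta\in\mathcal E$. The ring is closed under the Schwarz reflection $f^*(\zeta):=\overline{f(\bar\zeta)}$, which is complex conjugation on $\mathbb R^2$.

Let $\mathcal M$ be the field of quotients of $\mathcal E$, and let $\mathcal M_{\mathbb R}:=\{f\in\mathcal M:f^*=f\}$. Then $\mathcal M$ is a two-dimensional vector space over $\mathcal M_{\mathbb R}$. Its linear self-maps are the maps $f\mapsto Af+Bf^*$ with $A,B\in\mathcal M$. Two elements $f_1,f_2$ form a basis if and only if $f_1f_2^*\ne f_1^*f_2$.

We use three standard facts, see e.g. [16] for the second and third.

- **(F1)** A nonzero real-analytic function on $\mathbb R^m$ vanishes only on a null set, which is countable if $m=1$. Its convolution with a compactly supported distribution is real-analytic.
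- **(F2)** The zero set of an entire function $g\ne0$ on $\mathbb C^2$ has at most countably many irreducible components. Choose one *test point* $\zeta_n$ on each. If a family of entire functions contains $g$ and no test point is a common zero, then its common zero set is discrete.
- **(F3)** A function that is holomorphic outside a discrete subset of $\mathbb C^2$ extends to an entire function.

**Lemma 3.1 (Independence of Fresnel Factors [2, Lemma 6]).** *Let $f_j\in\mathcal M$, and let $\alpha_j\in\mathbb C$ be pairwise different. If the finite sum $\sum_jf_j(\xi)e^{\alpha_j|\xi|^2}$ vanishes on a subset of $\mathbb R^2$ of positive measure, then all $f_j$ vanish.*

The cited statement concerns entire functions of order at most one in a single variable. The version above follows by clearing denominators, applying (F1) and restricting to lines $\xi_2=\text{const}$.

### 3.3 Holographic Probes

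In the near field, the wave fronts of the probe are curved differently from those scattered by the specimen. The following definition expresses this without prescribing a beam shape.

**Definition 3.2 (Holographic Probes).** A probe is *holographic on $U$* if

$$Ap+B\bar p+C=0\ \text{ a.e. in }U,\qquad A,B,C\in\mathcal M,$$

implies $A=B=C=0$.

If such a probe is known, then (3.1) shows at once that one hologram determines the scattered wave. This is the mechanism of [2].

**Lemma 3.3 (Classes of Holographic Probes).** *A probe is holographic on $\mathbb R^2$ in each of the following cases.*

- *(a) $p=Ee^{\alpha|\xi|^2}$ with $E\in\mathcal E\setminus\{0\}$, $\alpha\notin\mathbb R$ and $\operatorname{Re}\alpha\le0$.*
- *(b) $P-c\in L^2(\mathbb R^2)$ for a constant $c\ne0$.*
- *(c) $\mathcal DP=\varrho e^{i\phi}$, where $\varrho>0$ a.e. and $\phi$ is real and continuous with $\phi(\xi)=o(|\xi|^2)$.*
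- *(d) $P$ is real-analytic, and there is no $F\in\mathcal E\setminus\{0\}$ such that $p/F$ is real a.e.*

*If in addition $\mathcal DP$ is real-analytic, as in (a), then $P$ is holographic on every set of positive measure.*

The proof is given in Appendix A.1.

Class (a) has the form considered in [1], and its members are real-analytic. It contains the divergent Gaussian beams and, for $\alpha=-i/2$, all nonzero band-limited probes. By (d), a real-analytic probe can fail to be holographic only if its phase on the detector agrees modulo $\pi$ with that of a bounded source in the specimen plane. This is the far-field situation.

### 3.4 Trivial Ambiguities and a Counter-Example

All intensities are invariant under the following transformations:

- *Phase factor and translation:* $(u,O_\theta)\mapsto(e^{i\gamma}u(\cdot-\mathbf a),\,O_\theta(\cdot-\mathbf a))$ with $\gamma\in\mathbb R$ and $\mathbf a\in\mathbb R^2$. This multiplies $p$ and $g_\theta$ by $e^{i(\gamma-\mathbf a\cdot\xi)}$.
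- *Twin image:* $(u,O_\theta)\mapsto(\overline{u(-\cdot)},\,\overline{O_\theta(-\cdot)})$. This conjugates $p$ and $g_\theta$.

Their compositions are called *trivial transformations*. They act on pairs $(P,N)$ when $\mathbf a$ is parallel to the rotation axis. The twin specimen is $-\overline{N(-\cdot)}$, with the origin on the axis. Its refractive decrement has the opposite sign, so the twin is excluded if $\delta\ge0$ and $\delta\ne0$ are known.

Beyond these symmetries, an unknown probe can cause severe non-uniqueness.

**Example 3.4 (Non-Uniqueness).**

*(a) Let $P$ be holographic on $\mathbb R^2$ with $1/P$ locally bounded, and let $h\in L_c^\infty(\mathbb R^2)\setminus\{0\}$. Then infinitely many pairs $(\tilde P,\tilde h)$, unrelated by trivial transformations, yield the same flat field and hologram as $(P,h)$ on $\mathbb R^2$.*

*(b) Let $P=1$, and let $N\in C_c^\infty(\mathbb R^3)\setminus\{0\}$ be rotationally symmetric about the axis. Then Problem 2.1 has infinitely many solutions that are unrelated by trivial transformations, even for $U=\mathbb R^2$.*

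**Proof:** (a) Let $g:=\mathcal F(uh)$. As $P$ is holographic, the set $\{\bar pg\ne p\bar g\}$ has positive measure. Choose a bounded subset $S$ of small positive measure. Put $\tilde p:=\bar pg/\bar g$ on $S$ and $\tilde p:=p$ elsewhere. Then $|\tilde p|=|p|$ and $|\tilde p+g|=|p+g|$.

The function $\tilde u:=\mathcal F^{-1}\tilde p$ differs from $u$ by a uniformly small smooth function. Hence $\tilde h:=uh/\tilde u$ is bounded, and $\tilde g=g$. Different sets $S$ give different probes, whereas at most two trivial transformations fix $g$.

(b) Here $h=h_\theta$ is nonzero, independent of $\theta$ and even in $x$. Take $S$ symmetric in $\xi_1$. Then

$$v:=\mathcal R_0N+i\operatorname{Log}\frac{1+\tilde h}{1+h}$$

is smooth, compactly supported and even in $x$, and $e^{-iv}=1+\tilde h$. By Abel inversion, $v$ is the projection of a rotationally symmetric specimen $\tilde N$. ∎

### 3.5 Phase Retrieval with an Unknown Probe

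By Example 3.4, the views have to differ. We consider an arbitrary family of contact images $h_j\in L_c^\infty(\mathbb R^2)$ with scattered waves $g_j=\mathcal F(uh_j)$.

**Definition 3.5 (Diverse Families).** The family $\{g_j\}$ is *diverse* if the following hold.

- **(D1)** Its common zero set in $\mathbb C^2$ is discrete.
- **(D2)** For some five members $g_1,\dots,g_5$, the determinant

$$\Delta(g_1,\dots,g_5):=\det\big(g_j^2,\;g_j,\;g_jg_j^*,\;g_j^*,\;(g_j^*)^2\big)_{j=1,\dots,5}$$

is not the zero function.

Condition (D1) is the two-dimensional analogue of the absence of common zeros in vectorial phase retrieval [13]. Condition (D2) says that, at some detector point, the values of the scattered waves do not lie on a conic through the origin. It is used to eliminate the competing probe.

**Theorem 3.6 (Elimination of the Probe).** *Let $P$ be holographic on $U$, and let $\{g_j\}$ be diverse. Let $\tilde P$ be any probe and $\tilde h_j\in L_c^\infty(\mathbb R^2)$ such that, for all $j$,*

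$$\bar{\tilde p}\,\tilde g_j+\tilde p\,\tilde g_j^*+\tilde g_j\tilde g_j^*=\bar p\,g_j+p\,g_j^*+g_jg_j^*\quad\text{a.e. in }U. \tag{3.2}$$

*Then, after one trivial transformation of $(\tilde P,\{\tilde h_j\})$,*

$$\tilde P\tilde h_j=Ph_j\ \text{ for all }j\qquad\text{and}\qquad\mathcal D\tilde P=\mathcal DP\ \text{ a.e. in }U.$$

**Proof:** *Step 1: the scattered waves are linearly related.* Consider a finite relation $\sum\lambda_j\tilde g_j=0$ with $\lambda_j\in\mathcal M_{\mathbb R}$. Then also $\sum\lambda_j\tilde g_j^*=0$. In the corresponding combination of the equations (3.2), the function $\tilde p$ drops out:

$$\bar p\sum\lambda_jg_j+p\sum\lambda_jg_j^*+\sum\lambda_j(g_jg_j^*-\tilde g_j\tilde g_j^*)=0\quad\text{a.e. in }U.$$

As $P$ is holographic, all three sums vanish. Hence the assignments

$$\tilde g_j\mapsto g_j\qquad\text{and}\qquad\tilde g_j\mapsto g_jg_j^*-\tilde g_j\tilde g_j^* \tag{3.3}$$

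extend to $\mathcal M_{\mathbb R}$-linear maps on the span of the $\tilde g_j$.

The $g_j$ span $\mathcal M$. Otherwise $f^*g_j-fg_j^*=0$ would hold for some $f\ne0$ and all $j$, contrary to (D2). Since $\mathcal M$ is two-dimensional, the $\tilde g_j$ span $\mathcal M$ as well, and the first map in (3.3) is bijective.

*Step 2: the relation is an isometry.* By Step 1, there are $A,B,C,C'\in\mathcal M$ such that, for all $j$,

$$\tilde g_j=Ag_j+Bg_j^*,\qquad g_jg_j^*-\tilde g_j\tilde g_j^*=Cg_j+C'g_j^*.$$

Inserting the first identity into the second gives

$$AB^*g_j^2+Cg_j+(AA^*+BB^*-1)\,g_jg_j^*+C'g_j^*+A^*B\,(g_j^*)^2=0.$$

By (D2), all five coefficients vanish. As $\mathcal M$ is a field, $A=0$ or $B=0$. Passing to the twin image if necessary, we obtain

$$\tilde g_j=Ag_j\ \text{ for all }j,\qquad AA^*=1. \tag{3.4}$$

*Step 3: the factor is trivial.* By (3.4), $A$ is holomorphic outside the common zero set of the $g_j$. It is therefore entire by (D1) and (F3). It has no zeros because $AA^*=1$, so $A=e^\varphi$ with $\varphi$ entire.

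Take any complex line through a point where some $g_j$ is nonzero. On this line, $g_j$ and $\tilde g_j$ have order at most one and the same zeros. By Hadamard's factorization theorem, $\varphi$ is affine on the line. Thus the Hessian of $\varphi$ vanishes on an open set, and $\varphi$ is affine. Since $|A|=1$ on $\mathbb R^2$, we get $A=e^{i(\gamma-\mathbf a\cdot\xi)}$ with real $\gamma$ and $\mathbf a$. A trivial transformation now yields $\tilde g_j=g_j$, that is, $\tilde P\tilde h_j=Ph_j$.

*Step 4: the probe.* Equation (3.2) has become

$$\overline{(\tilde p-p)}\,g_j+(\tilde p-p)\,g_j^*=0.$$

Choose two members $g_i,g_j$ that form a basis of $\mathcal M$. Then $g_ig_j^*-g_i^*g_j\ne0$ a.e., so $\tilde p=p$ a.e. in $U$. ∎

Diversity can be generated by moving a single object.

**Lemma 3.7 (Translated Objects).** *Let $P\ne0$ be a real-analytic probe and $h\in L_c^\infty(\mathbb R^2)\setminus\{0\}$. Set $g^{\mathbf t}:=\mathcal F(u\,h(\cdot-\mathbf t))$.*

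*(a) For each $\zeta\in\mathbb C^2$, the function $\mathbf t\mapsto g^{\mathbf t}(\zeta)$ is real-analytic on $\mathbb R^2$ and not identically zero.*

*(b) For each unit vector $\mathbf e$, there are $t_1,\dots,t_5>0$ with $\Delta(g^{t_1\mathbf e},\dots,g^{t_5\mathbf e})\ne0$.*

**Proof:** (a) We have

$$2\pi\,e^{i\mathbf t\cdot\zeta}g^{\mathbf t}(\zeta)=\int u(\mathbf x+\mathbf t)\,h(\mathbf x)\,e^{-i\mathbf x\cdot\zeta}\,d\mathbf x.$$

This is a convolution of $u$ with a compactly supported function, so it is real-analytic and tempered in $\mathbf t$. Its Fourier transform is $\xi\mapsto2\pi\,p(\xi)\,(\mathcal Fh)(\zeta-\xi)$. Here $p$ is a nonzero function and the last factor is nonzero a.e. Hence the product is not zero.

(b) Let $h$ be supported in $\{|\mathbf x|\le R\}$, and put $t_j:=4R\cdot5^j$. Assign the weights $2,1,0,-1,-2$ to the columns of $\Delta$. Each term in the Leibniz expansion corresponds to a permutation $(\nu_1,\dots,\nu_5)$ of these weights. The term is nonzero, because $u\ne0$ a.e. and $\mathcal E$ is an integral domain.

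The inverse Fourier transforms of $g^{\mathbf t}$ and $(g^{\mathbf t})^*$ are supported within distance $R$ of $\mathbf t$ and $-\mathbf t$, respectively. Each term has eight such factors. Its inverse Fourier transform is thus supported within distance $8R$ of $\sum_j\nu_jt_j\mathbf e$.

Expansions in base 5 with digits $-2,\dots,2$ are unique. Hence these centers are at least $20R$ apart, and the terms cannot cancel. ∎

For the probes of [1], fewer views are needed. In view of Example 3.4(a), the number in the following theorem cannot be reduced.

**Theorem 3.8 (Flat Field and Two Holograms).** *Let $P$ be as in Lemma 3.3(a), and let $h\in L_c^\infty(\mathbb R^2)\setminus\{0\}$. Put $h_1:=h$ and $h_2:=h(\cdot-\mathbf t)$. For almost every $\mathbf t\in\mathbb R^2$, the conclusion of Theorem 3.6 holds for every $(\tilde P,\tilde h_1,\tilde h_2)$ that reproduces the flat field and the two holograms on $U$.*

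**Proof:** By (F1), (F2) and Lemma 3.7(a), condition (D1) holds for almost every $\mathbf t$. For large $|\mathbf t|$, the support argument above gives $g_1g_2^*\ne g_1^*g_2$. By analyticity in $\mathbf t$, this holds for almost every $\mathbf t$. Thus $g_1,g_2$ span $\mathcal M$, which is the only consequence of (D2) used in Step 1.

Writing out the maps (3.3), the second of which takes values in $\mathcal M_{\mathbb R}$, we find

$$g_j=A\tilde g_j+B\tilde g_j^*,\qquad g_jg_j^*-\tilde g_j\tilde g_j^*=C^*\tilde g_j+C\tilde g_j^*,\qquad(A,B)\ne(0,0).$$

We insert this into (3.2). Since $\tilde g_1,\tilde g_2$ form a basis, it follows that $\tilde p=A^*p+B\bar p+C$ a.e. in $U$.

Now expand the identity $|\tilde p|^2=|p|^2$. Among the exponents $2\alpha,\,2\bar\alpha,\,\alpha+\bar\alpha,\,\alpha,\,\bar\alpha,\,0$, the values $2\alpha$ and $\alpha$ occur only once. Lemma 3.1 yields $A^*B^*=0$ and $A^*C^*+B^*C=0$. Hence $C=0$ and exactly one of $A,B$ is nonzero. It has modulus one because $|\tilde p|=|p|$. This gives a relation of the form (3.4) up to the twin image, and Steps 3 and 4 apply. ∎

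### 3.6 Phase Wrapping and Radon Inversion

By the Fourier slice theorem [17],

$$\int_0^\pi\int_{\mathbb R^2}|\xi_1|\,|\mathcal F\mathcal R_\theta N(\xi)|^2\,d\xi\,d\theta=2\pi\|N\|_{L^2}^2.$$

Hence $\mathcal R_\theta N(\cdot,y)\in H^{1/2}(\mathbb R)$ for almost all $(\theta,y)$. Integer-valued $H^{1/2}$-functions are known to be constant [18]. We need the following variant, which is proven in Appendix A.2.

**Lemma 3.9 (Unwrapping).** *Let $v\in H^{1/2}(\mathbb R)$ have compact support and satisfy $\operatorname{dist}(v,2\pi\mathbb Z)\le1$ a.e. Then $|v|\le1$ a.e.*

Consequently, no bound on the phase shifts is required in this work.

**Lemma 3.10 (Recovery of the Specimen).** *Let $N\ne0$ and $\tilde N$ be specimens with $\tilde O_\theta=O_\theta(\cdot-\mathbf a)$ for all $\theta\in V$. Then $\mathbf a=(0,a_y)$ and $\tilde N=N(\cdot-(0,a_y,0))$.*

**Proof:** The difference $\mathcal R_\theta\tilde N-\mathcal R_\theta N(\cdot-\mathbf a)$ takes values in $2\pi\mathbb Z$. By Lemma 3.9, it vanishes for almost all $\theta\in V$. Its Fourier transform is real-analytic in $\theta$ by the Fourier slice theorem, so it vanishes for all $\theta\in\mathbb R$.

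The symmetry $\mathcal R_{\theta+\pi}N(x,y)=\mathcal R_\theta N(-x,y)$, applied to both specimens, now shows that every $\mathcal R_\theta N$ is invariant under a shift by $2a_x$ in $x$. Compactness of the support forces $a_x=0$. Injectivity of the Radon transform completes the proof. ∎

## 4 Uniqueness of Phase Contrast Tomography

### 4.1 Arbitrary Specimens and Generic Axes

We fix the probe and the initial position of the specimen, and vary only the rotation axis. An axis orthogonal to the beam has the form

$$\{(\mathbf x,z):\mathbf x\cdot\mathbf e=b,\ z=c\},\qquad\mathbf e\in S^1,\quad b,c\in\mathbb R.$$

The first transmission function $O_0$ does not depend on this choice.

**Theorem 4.1 (Uniqueness for Almost Every Axis).** *Let $P$ be a real-analytic probe that is holographic on $\mathbb R^2$. Let $N$ be any specimen with $O_0\not\equiv1$. Then the following holds for almost every $(\mathbf e,b,c)$: every probe $\tilde P$ and specimen $\tilde N$ that yield the same data in Problem 2.1, for this axis and $U=\mathbb R^2$, agree with $(P,N)$ up to a trivial transformation.*

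*More precisely, for every $\mathbf e$ outside a countable set and every $b$, at most countably many values of $c$ are exceptional.*

The idea is that a small rotation about a remote axis is almost a translation. Analyticity carries the resulting diversity over to nearby axes.

**Proof:** Let $h_\theta^{\mathbf e}$ be the contact images for $b=c=0$. Rotations about parallel axes differ by a translation, so for general $b,c$ we have

$$h_\theta=h_\theta^{\mathbf e}(\cdot-s\mathbf e),\qquad s=b(1-\cos\theta)+c\sin\theta. \tag{4.1}$$

Define $G(\theta,s):=\mathcal F(u\,h_\theta^{\mathbf e}(\cdot-s\mathbf e))\in\mathcal E$. Its value at any point of $\mathbb C^2$ is real-analytic in $s$ by (F1). It is continuous in $(\mathbf e,\theta,s)$, because rigid motions act continuously on $L^1$ and the projections are uniformly bounded. In the notation of Lemma 3.7 with $h=h_0$, we have $G(0,s)=g^{s\mathbf e}$.

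*Condition (D1).* The function $g_0$ is nonzero and independent of the axis. Let $\zeta_n$ be its test points. By Lemma 3.7(a), $\mathbf t\mapsto g^{\mathbf t}(\zeta_n)$ is a nonzero real-analytic function. It vanishes identically on only finitely many lines through the origin, as is seen from its lowest-order Taylor term. We exclude these directions for all $n$, which removes countably many $\mathbf e$.

Fix a remaining $\mathbf e$ and any $b$. For each $n$, there is an $s_n$ with $G(0,s_n)(\zeta_n)\ne0$. By continuity, $G(\theta_n,s_n)(\zeta_n)\ne0$ for some $\theta_n\in V\setminus\{0\}$. Hence $s\mapsto G(\theta_n,s)(\zeta_n)$ has only countably many zeros.

For $\theta=\theta_n$, the map $c\mapsto s$ in (4.1) is bijective. Outside a countable set of $c$, we therefore have $g_{\theta_n}(\zeta_n)\ne0$ for all $n$. By (F2), this implies (D1).

*Condition (D2).* Take $t_1,\dots,t_5$ from Lemma 3.7(b), and a point $\xi\in\mathbb R^2$ at which the corresponding determinant is nonzero. For $\vartheta_j:=t_j/c$ and $c\to\infty$, we have $\vartheta_j\to0$, and the shifts in (4.1) converge to $t_j$. By continuity, there is a large $c_0$ such that $\vartheta_j=t_j/c_0\in V$ and

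$$\Delta(g_{\vartheta_1},\dots,g_{\vartheta_5})(\xi)\ne0\qquad\text{for }c=c_0.$$

Now keep these five angles fixed and vary $c$. The left-hand side is real-analytic in $c$, so it vanishes for only countably many $c$.

The sufficient conditions just verified are countably many open conditions on $(\mathbf e,b,c)$: for each $n$, some $g_\theta(\zeta_n)$ is nonzero, and some determinant is nonzero. The set where they fail is thus a Borel set, and it is a null set by Fubini's theorem.

*Conclusion.* For any other axis, choose coordinates in which it is the $y$-axis. Theorem 3.6 gives $\mathcal D\tilde P=\mathcal DP$ on $\mathbb R^2$ and $\tilde P\tilde h_\theta=Ph_\theta$ after a trivial transformation. Hence $\tilde P=P$, and $\tilde O_\theta=O_\theta$ because $P\ne0$ a.e. Lemma 3.10, applied to the original $\tilde N$ or to its twin, shows that the translation involved is parallel to the axis and that the specimens agree. ∎

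If $\mathcal DP$ and $\mathcal D\tilde P$ are both real-analytic, the same proof works for any detector $U$ of positive measure.

### 4.2 Generic Specimens and Finite Detectors

Without such an assumption, a finite detector poses a further difficulty. Theorem 3.6 determines only the products $Ph_\theta$, and these do not change if $P$ is divided and all $h_\theta$ are multiplied by one function $\rho$. We show that this generically destroys tomographic consistency. That nonlinear distortions make a sinogram inconsistent is familiar from beam hardening, see [19]. Here the distortion is unknown and varies from point to point.

We fix the $y$-axis as the rotation axis and set

$$\Omega:=\{x^2+z^2\le L^2,\ |y|\le L\},\qquad\Omega_{\rm lat}:=[-L,L]^2.$$

For $r\in\mathbb N_0\cup\{\infty\}$, let $\mathbb X:=C^r(\Omega)$ be the space of complex-valued $C^r$-functions, extended by zero outside $\Omega$. It is a Baire space. A subset is *residual* if it contains a countable intersection of open dense sets.

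**Theorem 4.2 (Uniqueness for Generic Specimens).** *Let $U\subset\mathbb R^2$ have positive measure. Let $P$ be holographic on $U$ and nonzero a.e. Then there is a residual set of $N\in\mathbb X$ with the following property.*

*Let a probe $\tilde P$ and a specimen $\tilde N\in L_c^\infty(\mathbb R^3)$ yield the same data as $(P,N)$ in Problem 2.1. Assume that*

- *(i) $U=\mathbb R^2$, or*
- *(ii) $P$ and $1/\tilde P$ are locally bounded.*

*Then, after a trivial transformation,*

$$\tilde N=N,\qquad\tilde P=P\ \text{ a.e. in }\Omega_{\rm lat},\qquad\mathcal D\tilde P=\mathcal DP\ \text{ a.e. in }U.$$

The residual set is constructed in two lemmas.

**Lemma 4.3 (Generic Diversity).** *If $P\ne0$ a.e., then $\{g_\theta\}_{\theta\in V}$ is diverse for a residual set of $N\in\mathbb X$.*

**Proof:** Fix five different angles $\theta_1,\dots,\theta_5\in V$, and write $g_j[N]$ for the corresponding scattered waves. The closed subspace

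$$\mathbb X_j:=\{M\in\mathbb X:\mathcal R_{\theta_i}M=0\text{ for all }i\ne j\}$$

consists of the perturbations that change only the $j$-th view.

Every $f\in C_c^\infty(\operatorname{int}\Omega_{\rm lat})$ is the $j$-th projection of a function in $C_c^\infty(\operatorname{int}\Omega)$. Differentiating that function along the beam direction of the $i$-th view annihilates its $i$-th projection and applies $\sin(\theta_i-\theta_j)\,\partial_x$ to its $j$-th projection. Hence $\partial_x^4f\in\mathcal R_{\theta_j}\mathbb X_j$.

We claim that $M\mapsto g_j[N+M](\zeta)$ is non-constant on $\mathbb X_j$, for all $N$ and $\zeta$. Otherwise its second derivative at zero would vanish:

$$\int u\,O_{\theta_j}e^{-i\mathbf x\cdot\zeta}\,(\mathcal R_{\theta_j}M)(\mathcal R_{\theta_j}M')\,d\mathbf x=0\qquad\text{for all }M,M'\in\mathbb X_j.$$

Choose the two projections as $\omega^{-4}\partial_x^4(\chi e^{\pm i\omega x})$ with a test function $\chi$. Their product tends uniformly to $\chi^2$ as $\omega\to\infty$. Since $\chi$ is arbitrary, $u=0$ a.e. in $\Omega_{\rm lat}$ would follow, a contradiction.

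The map in the claim is continuous and holomorphic along complex lines. Being non-constant, it is open, and its zero set is closed and nowhere dense.

*Condition (D2).* The set of $N$ with $\Delta(g_1,\dots,g_5)(0)\ne0$ is open. By arbitrarily small perturbations in $\mathbb X_1,\dots,\mathbb X_5$, the vector $(g_j(0))_j$ can be moved through an open subset of $\mathbb C^5$. The determinant is a nonzero polynomial in this vector and its conjugate, so the set is also dense.

*Condition (D1).* For $m\in\mathbb N$, the set of $N$ for which $g_1,g_2,g_3$ have no common zero in $\{|\zeta|\le m\}$ is open. To see that it is dense, we make three small perturbations.

1. A perturbation in $\mathbb X_1$ achieves $g_1\ne0$.
2. By Baire's theorem, a perturbation in $\mathbb X_2$ makes $g_2$ nonzero at all test points of $g_1$. By (F2), the common zeros of $g_1$ and $g_2$ are then countable.
3. In the same way, a perturbation in $\mathbb X_3$ makes $g_3$ nonzero at all these common zeros.

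The intersection of the open dense sets found above has the required property. ∎

For the second lemma, we set

$$d_\theta:=\mathcal R_\theta N-\mathcal R_0N,\qquad\Phi_\sigma(d):=i\operatorname{Log}\big(1+\sigma(e^{-id}-1)\big).$$

For $m\in\mathbb N$ and $\sigma\in\mathbb C$ with $|\sigma|\le m$, the function $\Phi_\sigma$ is holomorphic near $\{|d|\le1/(4m)\}$. It satisfies

$$\Phi_\sigma(0)=0,\qquad\Phi_\sigma''(0)=-i\sigma(1-\sigma).$$

The lemma says that, for a generic specimen, this second derivative can be isolated by combining neighboring views.

**Lemma 4.4 (Isolating the Nonlinearity).** *Let $\chi\in C_c^\infty(\operatorname{int}\Omega_{\rm lat})$ be real-valued and $m\in\mathbb N$. Let $\mathcal G(\chi,m)$ be the set of all $N\in\mathbb X$ for which there are $\omega>m$, finitely many angles $\theta_l\in[0,1/m)$ and numbers $c_l\in\mathbb R$ with $\|d_{\theta_l}\|_\infty<1/(4m)$ and*

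$$\sup_{|\sigma|\le m}\Big\|\sum_lc_l\,\Phi_\sigma(d_{\theta_l})-\Phi_\sigma''(0)\,\chi^2\cos^2(\omega x)\Big\|_\infty<\frac1m. \tag{4.2}$$

*Then $\mathcal G(\chi,m)$ is open and dense in $\mathbb X$.*

**Proof:** The set is open because the inequalities are strict and $N\mapsto d_\theta$ is continuous into $L^\infty$. For density, it suffices to approximate a given $N\in C^\infty(\Omega)$ in the $C^r$-norm for finite $r$. As $\Omega$ is invariant under the rotation, $\theta\mapsto d_\theta$ is then smooth with values in $L^\infty$.

For small $\tau>0$, put

$$K:=2r+2,\qquad\omega:=\tau^{-2},\qquad\varepsilon:=\tau^{K-1},\qquad\psi:=\chi\cos(\omega x),$$

and $\theta_l:=l\tau$ for $l=0,\dots,2K$.

Let $M_0(\mathbf x,z):=\psi(\mathbf x)\varphi(z)$. Here $\varphi$ is a fixed test function with integral one, whose support is so small that $M_0$ is supported in $\operatorname{int}\Omega$. Then $\mathcal R_0M_0=\psi$. Repeated integration by parts in $z$ gives

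$$\|\mathcal R_\vartheta M_0\|_\infty\le C_j\,(\omega|\sin\vartheta|)^{-j}\qquad\text{for all }j\in\mathbb N. \tag{4.3}$$

Let $M_l$ be the rotated copy of $M_0$ with $\mathcal R_\theta M_l=\mathcal R_{\theta-\theta_l}M_0$, and define

$$M:=\varepsilon\sum_{l=0}^{2K}l^KM_l.$$

Then $\|M\|_{C^r}=O(\varepsilon\omega^r)=O(\tau)$. By (4.3), the contribution of $M_l$ to any of the other views is $O(\tau^j)$ for every $j$. The projection differences of $N+M$ are therefore

$$d_l':=d_{\theta_l}+\varepsilon\,l^K\psi+O(\varepsilon^3).$$

They tend to zero uniformly as $\tau\to0$. Taylor expansion yields, uniformly in $\mathbf x$ and $|\sigma|\le m$,

$$\Phi_\sigma(d_l')=\Phi_\sigma(d_{\theta_l})+\varepsilon\tau^{-K}\psi\;\theta_l^K\Phi_\sigma'(d_{\theta_l})+\tfrac12\varepsilon^2l^{2K}\psi^2\,\Phi_\sigma''(0)+O(\varepsilon^2\tau).$$

We apply the difference operator $\sum_l(-1)^l\binom{2K}{l}$. It maps smooth functions of $\theta_l$ to $O(\tau^{2K})$, and it maps $l^{2K}$ to $(2K)!$. The first term thus contributes $O(\tau^{2K})=O(\varepsilon^2\tau^2)$, and the second contributes $O(\varepsilon\tau^K)=O(\varepsilon^2\tau)$. With

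$$c_l:=\frac{2\,(-1)^l}{\varepsilon^2\,(2K)!}\binom{2K}{l},$$

we obtain $\sum_lc_l\Phi_\sigma(d_l')=\Phi_\sigma''(0)\psi^2+O(\tau)$. Hence $N+M\in\mathcal G(\chi,m)$ for small $\tau$. ∎

**Proof of Theorem 4.2:** Choose a countable set of real test functions $\chi$ that is dense in the real space $L^2(\Omega_{\rm lat})$. Let $N$ belong to the residual set of Lemma 4.3 and to all the sets $\mathcal G(\chi,m)$. Diversity implies $N\ne0$. In case (i), the claim follows as at the end of the proof of Theorem 4.1. It remains to treat case (ii).

*Step 1: reduction to a pointwise distortion.* Replace the competing solution by its twin if necessary. Theorem 3.6 provides $\gamma$ and $\mathbf a$ with

$$\tilde u\tilde h_\theta=e^{i\gamma}(uh_\theta)(\cdot-\mathbf a),\qquad\tilde p=e^{i(\gamma-\mathbf a\cdot\xi)}p\ \text{ a.e. in }U.$$

Set $v_\theta:=\mathcal R_\theta\tilde N(\cdot+\mathbf a)$ and $\rho:=e^{i\gamma}u/\tilde u(\cdot+\mathbf a)$. Then $\rho$ is locally bounded and nonzero a.e., and

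$$e^{-iv_\theta}=1+\rho\,(O_\theta-1)\qquad\text{for all }\theta\in V. \tag{4.4}$$

Let $\sigma:=\rho\,O_0\,e^{iv_0}$ on $\Omega_{\rm lat}$ and $\sigma:=0$ elsewhere. This function is bounded. Comparing (4.4) with the case $\theta=0$ gives

$$e^{-i(v_\theta-v_0)}=1+\sigma\,(e^{-id_\theta}-1).$$

*Step 2: unwrapping.* As $N$ is uniformly continuous on $\Omega$, we have $\|d_\theta\|_\infty\to0$ for $\theta\to0$. On some interval $[0,\theta_*]$, it follows that

$$v_\theta-v_0\in\Phi_\sigma(d_\theta)+2\pi\mathbb Z\qquad\text{and}\qquad|\Phi_\sigma(d_\theta)|\le\tfrac12\quad\text{a.e.}$$

Hence $v_\theta-v_{\theta'}$ lies within distance one of $2\pi\mathbb Z$ for $\theta,\theta'\in[0,\theta_*]$. Lemma 3.9 yields $|v_\theta-v_{\theta'}|\le1$ a.e. for almost all such pairs. By $L^1$-continuity in the angle, this holds for all pairs. Thus $v_\theta-v_0=\Phi_\sigma(d_\theta)$.

*Step 3: consistency.* The integral $\int v_\theta\,d\mathbf x=\int\tilde N$ does not depend on $\theta$. This is the Helgason–Ludwig condition of order zero. Therefore

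$$\int_{\Omega_{\rm lat}}\Phi_{\sigma(\mathbf x)}(d_\theta(\mathbf x))\,d\mathbf x=0\qquad\text{for all }\theta\in[0,\theta_*].$$

For $m>\max(\|\sigma\|_\infty,1/\theta_*)$, we evaluate (4.2) at $\sigma(\mathbf x)$ and integrate. This gives a frequency $\omega_m>m$ with

$$\Big|\int\sigma(1-\sigma)\,\chi^2\cos^2(\omega_mx)\,d\mathbf x\Big|\le\frac{4L^2}{m}.$$

Letting $m\to\infty$, the Riemann–Lebesgue lemma yields $\int\sigma(1-\sigma)\chi^2\,d\mathbf x=0$. By density of the functions $\chi$, we get $\sigma(1-\sigma)=0$ a.e.

Since $\sigma\ne0$ a.e. in $\Omega_{\rm lat}$, we conclude that $\sigma=1$ there. By (4.4), this means $\rho O_0=1+\rho(O_0-1)$, so $\rho=1$ a.e. in $\Omega_{\rm lat}$. Now (4.4) reads $\tilde O_\theta=O_\theta(\cdot-\mathbf a)$, and Lemma 3.10 completes the proof. ∎

## 5 Summary and Conclusions

We have studied near-field phase contrast tomography when the illumination is unknown. For holographic probes, the flat field and an ordinary single-distance scan generically determine refraction, absorption and probe up to trivial transformations. Theorem 4.1 places the genericity in the rotation axis, for real-analytic probes, an infinite detector and specimens visible in the first view. Theorem 4.2 places it in the specimen. It allows finite detectors under local bounds on the probes, and then determines the probe on the field of view and on the detector. Example 3.4 shows that genericity cannot be removed from either theorem.

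The proofs separate two roles of the rotation. The changing views eliminate the probe from the interference term (Theorem 3.6). Their mutual consistency, together with the nonlinearity of the transmission function, then separates the probe from the specimen (Lemma 4.4).

All results concern exact data, a coherent probe that is constant during the scan, and a calibrated detector gain. No stability estimate is claimed. The numerical difficulties reported in [12] are therefore compatible with our theorems. In the generic cases covered here, such difficulties would have to stem from conditioning, discretization or optimization, since the continuous data is unambiguous. Quantitative estimates and partially coherent illumination remain open.

## Appendix A: Supplementary Proofs

### A.1 Proof of Lemma 3.3

Case (a) follows from Lemma 3.1 with the exponents $\alpha,\bar\alpha,0$. The final statement of the lemma follows from (F1).

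In the other cases, suppose that $Ap+B\bar p+C=0$ a.e. with $A,B,C\in\mathcal E$ not all zero. Then $(A,B)\ne(0,0)$. Taking the real or the imaginary part gives

$$\operatorname{Re}(Fp)=G\quad\text{a.e. in }\mathbb R^2, \tag{A.1}$$

where $F\in\{A+B^*,\,-i(A-B^*)\}$ is nonzero and $G=G^*\in\mathcal E$.

*Case (d).* The inverse Fourier transforms of $Fp$ and $\overline{Fp}$ are real-analytic by (F1), while that of $G$ has compact support. Thus $G=0$. Then $p/(iF^*)$ is real a.e., contrary to the assumption.

*Preparation for (b) and (c).* Choose a line $\xi_2=\text{const}$ on which $F\not\equiv0$ and (A.1) holds a.e. We also require that $\mathcal DP-c$ is square-integrable on this line in case (b), and that $\varrho>0$ a.e. on it in case (c). Almost every line qualifies.

By Jensen's formula, each of $\operatorname{Re}F$, $\operatorname{Im}F$ and $G$ either vanishes on the line or has $O(R)$ zeros with $\xi_1\in[R,2R]$. Hence $[R,2R]$ splits into $O(R)$ intervals on whose interiors these three functions have constant sign and $F\ne0$.

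On each such interval, $p$ avoids an open quadrant $Q$ almost everywhere. For instance, if the three functions are nonnegative, then (A.1) excludes $\operatorname{Re}p<0<\operatorname{Im}p$. The other sign patterns are analogous.

*Case (c).* The continuous phase $\pi/2+\phi-|\xi|^2/2$ of $p$ avoids an open arc on each interval, so it varies by at most $2\pi$ there. Its total change over $[R,2R]$ is thus $O(R)$. By assumption, this change is $-\frac32R^2+o(R^2)$, a contradiction.

*Case (b).* The point $ic\bar w$ moves around a circle with angular speed between $R$ and $2R$. In an interval of length $\ell$, it completes at least $\ell R/(2\pi)-1$ turns. During each turn, it spends a time of at least $\pi/(8R)$ in the middle half of $Q$. At almost all of these points,

$$|\mathcal DP-c|=|p-ic\bar w|\ge|c|\sin(\pi/8).$$

Summing over the $O(R)$ intervals, this bound holds on a set of measure at least $R/16-O(1)$. For $R\to\infty$, this contradicts square-integrability. ∎

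### A.2 Proof of Lemma 3.9

Let $n(x)$ be the integer with $|v(x)-2\pi n(x)|\le1$. Then $n$ is integrable and supported in an interval of some length $D$. Moreover,

$$(2\pi-2)\,|n(x)-n(x')|\le|v(x)-v(x')|.$$

Put $\mu(t):=\|n(\cdot+t)-n\|_{L^1}$. As $n$ is integer-valued, $\mu(t)\le\|n(\cdot+t)-n\|_{L^2}^2$. Finiteness of the Gagliardo seminorm of $v$ therefore implies

$$\int_0^Dt^{-2}\mu(t)\,dt<\infty.$$

On the other hand, $\mu$ is subadditive and equals $2\|n\|_{L^1}$ for $t\ge D$. For $0<t\le D$, this gives

$$\mu(t)\ge\frac{2\|n\|_{L^1}}{\lceil D/t\rceil}\ge\frac tD\,\|n\|_{L^1}.$$

The integral can thus be finite only if $n=0$. ∎
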